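\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\en}[1]{\langle #1\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[The finite customer-pool transform in nearly linear time]
{Approximating the queue-length transform of a finite customer-pool queue in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

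\begin{abstract}
This paper deals with a single-server queue that starts with $k$ customers and receives $m$ more, after independent exponential interarrival times with arbitrary rates. For the generating function of the queue length at an exponentially distributed time, Boxma, Kella and Mandjes gave a recursion with stated complexity $O(km^2)$. Given access to the service-time transform at complex points, we compute this generating function at any point of the closed unit disc, with absolute error $\eps$, in $m\,{\rm polylog}((k+m)/\eps)$ bit operations. The bound is uniform in the rates and the service-time distribution, and its dependence on $m$ is optimal up to logarithmic factors. In exact arithmetic, using part of the input of the earlier recursion, we obtain the bound $O(m^{1.69}+m\log (m+1)\log (k+2))$.
\end{abstract}

\maketitle

\section{Introduction}
The system studied in this paper is an M/G/1-type queue whose supply of customers is finite. There are $k$ customers at time $0$, and $m$ others arrive later. The time until the next arrival is exponentially distributed, at a rate that may depend in any way on how many customers are still to come. The service times are i.i.d.\ with a general distribution.

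Our objective is to determine how fast one can evaluate $\mu_{km}(z)$, the generating function of the number of customers at an independent exponentially distributed time. The main theorem of Boxma, Kella and Mandjes \cite[Thm.~1]{BKM} provides a recursion for it, with stated complexity $O(km^2)$ once two tables of order $m^2$ auxiliary probabilities are known. As that recursion expresses $\mu_{\ell n}(z)$ in terms of $\mu_{\ell+i-1,n-i}(z)$, $0\le i\le n$, the index $\ell$ in fact has to run up to $k+m-n$ rather than $k$, which leads to order $(k+m)m^2$ operations. Our bounds improve on both counts.

Two strands of the literature are relevant. (i)~The first concerns models with finitely many customers. Scaling limits are derived in e.g.\ \cite{BHL,HON}. Exact results are available for the workload under i.i.d.\ arrival times \cite{MR1}, for a related ruin model \cite{MR2}, for queues in series \cite{BKM2}, and for Markov additive processes with a reducible background chain \cite{KMD}. A numerical method with error control, for Markovian queues with i.i.d.\ arrival times, is given in \cite{HIT}. (ii)~The second concerns triangular equations for boundary probabilities, such as Bene\v{s}'s equation for the probability of an empty queue \cite{BEN} and Ball's equations for the final size of an epidemic \cite{BALL}. We start from a system of this classical type. Solving such a system by substitution takes quadratic time, as does unrolling the recursion of \cite{MR2} for generic parameters; see also \cite{MOS} for a quadratic-time algorithm for boundary-crossing probabilities. We are not aware of an earlier bound for $\mu_{km}(z)$ that is subquadratic in $m$ for general rates and service times.

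\smallskip

The contributions and layout of the paper are as follows. Section~\ref{sec:model} fixes the model and the two ways in which we measure cost. Section~\ref{sec:kill} reduces the problem to a triangular system and shows that this system is well conditioned. Section~\ref{sec:tools} contains the two estimates on which the speed-up rests. Whatever the rates, about $\sqrt n$ quadrature nodes suffice to describe $n$ consecutive arrivals, and at these nodes the arrivals can be processed in about $\sqrt n$ batches. In Section~\ref{sec:alg} we deduce our main result, Theorem~\ref{thm:main}: if the service-time transform can be evaluated at complex points, then for $|z|\le1$ one obtains $\mu_{km}(z)$ with absolute error $\eps$ in $m\,{\rm polylog}((k+m)/\eps)$ bit operations. No moment conditions are needed, and the rates may coincide or be of very different sizes. We also show that linear time is necessary, and that the entire distribution can be approximated at cost $k+m^{3/2}$, up to logarithmic factors. Section~\ref{sec:exact} returns to the exact setting of \cite{BKM}, where we obtain an algorithm that is subquadratic in $m$ and logarithmic in $k$. All bounds concern the exponentially distributed time; the cost of Laplace inversion to a deterministic time is not analyzed.

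\section{Model, notation, and cost measures}\label{sec:model}
In this section we describe the queue, encode its arrival process by a matrix, and specify what our algorithms take as input.

At time $0$ there are $k\ge0$ customers, none of whom has received service, and $m\ge1$ customers have yet to arrive. While $n$ customers are still to come, an arrival occurs at rate $\lambda_n>0$. A single server works in order of arrival. The service times are independent of the arrivals and are i.i.d.\ copies of a positive random variable $B$. The transform $\beta(\zeta):=\E\,\ee^{-\zeta B}$ is analytic and bounded by $1$ for $\Rea\zeta>0$. Let $Z(t)$ be the number of customers present at time $t$, and let $T$ be an independent exponential `killing time' with rate $\gamma>0$. We wish to evaluate
\[
\mu_{km}(z):=\E\,z^{Z(T)} .
\]

Let $A(t)$ be the number of arrivals in $(0,t]$. Put $r_a:=\lambda_{m-a}$ for $0\le a<m$, $r_m:=0$, and $x_a:=\gamma+r_a$. Let $e_0,\ldots,e_m$ be the unit row vectors, and let $X$ be the upper bidiagonal matrix, indexed by $\{0,\ldots,m\}$, with
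\[
X_{aa}=x_a,\qquad X_{a,a+1}=-r_a .
\]
Thus $-X$ generates the process $A(\cdot)$ killed at $T$. For $f$ analytic on $\Rea\zeta>0$ the upper triangular matrix $f(X)$ is defined by Cauchy's integral, and we write $\en{f}_{ab}$ for its $(a,b)$ entry. In particular
\[
U:=\beta(X)=\E\,\ee^{-BX}
\]
is substochastic. Its entry $U_{m-n,m-n+i}$ is the probability, called $u_{ni}$ in \cite{BKM}, that a service begun with $n$ customers still to come sees $i$ arrivals and no killing.

We use two measures of cost.
\begin{itemize}
\item[$\circ$] In Sections \ref{sec:tools} and \ref{sec:alg} an accuracy $\eps\in(0,\frac12)$ is prescribed and we count \emph{bit operations}. We set
\[
L:=\lceil\log_2((k+m+1)/\eps)\rceil ,
\]
and $\Ot(n)$ means $O(nL^C)$ for an absolute constant $C$. The numbers $z$ and $\lambda_n/\gamma$, and values $\beta(\gamma\zeta)$ with $\Rea\zeta>0$, are supplied on request to $O(L)$ binary places. If a ratio $\lambda_n/\gamma$ exceeds $8m^2/\eps$, then we only need to be told so. The evaluations of $\beta$ are counted separately.
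\item[$\circ$] In Section \ref{sec:exact} we count \emph{exact arithmetic operations} on complex numbers. The input consists of $z$, $\gamma$, the rates, and the single row $u_{m0},\ldots,u_{mm}$ of the tables that are assumed known in \cite{BKM}.
\end{itemize}

\section{Number of customers at the killing time}\label{sec:kill}
Like \cite{BKM}, we observe the queue at departure epochs. We work forward in time, however, and keep only the $m+1$ unknowns
\[
y_a:=\Prob(Z(T)=0,\,A(T)=a),\qquad a=0,\ldots,m .
\]
For $0\le d\le k+m$, let $q_d(b)$ be the probability that the $d$-th departure occurs before $T$ and that $b$ customers have arrived by then. The `$0$-th departure' is at time $0$, so that $q_0=e_0$. Let $p_d(b)$ be the corresponding probability for the start of service number $d+1$, with $p_{k+m}=0$. By memorylessness the row vectors satisfy $q_{d+1}=p_dU$. To pass from $q_d$ to $p_d$ we distinguish two cases.
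\begin{itemize}
\item[$\circ$] If $d<k$, then the next service starts at once, and $p_d=q_d$.
\item[$\circ$] If $d=k+a$, then $q_d(b)=0$ for $b<a$, and the departure leaves the system empty precisely if $b=a$. In that case killing comes next with probability $\gamma/x_a$, and an arrival comes next with probability $r_a/x_a$. Hence $y_a=\gamma q_d(a)/x_a$ and
\[
p_d=q_d-q_d(a)\Big(e_a-\frac{r_a}{x_a}e_{a+1}\Big)=q_d-\frac{y_a}{\gamma}\,e_aX .
\]
\end{itemize}
Since $X$ and $U$ commute, the vectors $h_d:=\gamma\, p_dX^{-1}$ are therefore given by
\begin{equation}\label{eq:h}
h_d=\gamma\,e_0X^{-1}U^d-\sum_{a=0}^{d-k}y_a\,e_aU^{d-k-a}.
\end{equation}
As $p_d(b)=0$ for $b\le d-k$ and $X^{-1}$ is upper triangular, we also have
\begin{equation}\label{eq:zero}
h_d(b)=0\qquad\text{for } b\le d-k .
\end{equation}
The probability that $T$ falls in service number $d+1$ and that $A(T)=b$ is entry $b$ of
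\[
p_d\,\E\int_0^B\gamma\,\ee^{-tX}\dd t=h_d(I-U).
\]
On this event $Z(T)=k+b-d$, so that
\begin{equation}\label{eq:muh}
\mu_{km}(z)=\sum_{a=0}^my_a+\sum_{b=0}^m\sum_{d=0}^{k+b-1}z^{k+b-d}\,\big(h_d(I-U)\big)(b).
\end{equation}
Now define
\[
v(\zeta):=\gamma\,\frac{1-\beta(\zeta)}{\zeta},\qquad
\sigma_n(\zeta):=\sum_{i=0}^{n-1}z^{n-i}\beta(\zeta)^i=z\,\frac{z^n-\beta(\zeta)^n}{z-\beta(\zeta)},
\]
and let the row vector $g$ and the upper triangular matrices $M$ and $N$ have the entries
\[
g_b:=\en{\gamma\beta^{k+b}/\zeta}_{0b},\qquad M_{ab}:=\en{\beta^{b-a}}_{ab},\qquad N_{ab}:=\en{(1-\beta)\sigma_{b-a}}_{ab}\qquad(a\le b).
\]
Note that $M_{aa}=1$ and $N_{aa}=0$. Inserting \eqref{eq:h} into \eqref{eq:zero} with $d=k+b$, and into \eqref{eq:muh}, we arrive at the following representation.

\begin{proposition}\label{prop:rep}
The vector $y=(y_0,\ldots,y_m)$ is the solution of $yM=g$, and
\begin{equation}\label{eq:mu}
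\mu_{km}(z)=\sum_{a=0}^my_a+\sum_{b=0}^m\en{v\sigma_{k+b}}_{0b}-\sum_{a<b}y_aN_{ab}.
\end{equation}
\end{proposition}

The next lemma allows us to solve this system with short numbers.

\begin{lemma}\label{lem:stab}
We have $M^{-1}=I-F$, where $F$ is strictly upper triangular and substochastic.
\end{lemma}

\begin{proof}
Let $(A_d)_{d\ge a}$ be a killed Markov chain with transition matrix $U$ and $A_a=a$. Then $M_{ab}=\Prob(A_b=b)$. Let $F_{ac}$ be the probability that $c$ is the first index $d>a$ with $A_d=d$. The Markov property gives $M_{ab}=\sum_{a<c\le b}F_{ac}M_{cb}$ for $b>a$, that is, $M=I+FM$.
\end{proof}

\section{Quadrature and fast products}\label{sec:tools}
Writing down $M$ would already take quadratic time. In this section we develop the means to multiply by blocks of $M$ and $N$ without forming them.

We first remove very large rates. Replace each $\lambda_n$ by $\min(\lambda_n,\Lambda)$, where $\Lambda:=8m^2\gamma/\eps$. Couple the two systems by rescaling the interarrival times, keeping the same service times and the same $T$. The total increase $\Delta$ of the interarrival times satisfies $\E\Delta\le m/\Lambda$. Each arrival is delayed by at most $\Delta$. By induction the same holds for each departure, and the first $k$ departures do not move. The two queue lengths thus agree outside $2m$ intervals of length at most $\Delta$. As the density of $T$ is at most $\gamma$, they differ at time $T$ with probability at most $2m^2\gamma/\Lambda=\eps/4$. Hence the distribution of $Z(T)$ changes by at most $\eps/2$ in $\ell^1$-norm, and $\mu_{km}(z)$ changes by at most $\eps/2$ for $|z|\le1$.

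In this section and the next we work with the modified rates, and we choose the unit of time such that $\gamma=2$. Then
\[
s_a:=x_a-1=r_a+1\in[1,\kappa],\qquad \kappa:=1+16m^2/\eps .
\]
For $a\le b$, the $(a,b)$ entry of $(X-(1+\theta)I)^{-1}$ equals
\begin{equation}\label{eq:res}
R_{ab}(\theta)=\frac{\rho_{ab}}{s_b}\prod_{i=a}^b\frac1{1-\theta/s_i},\qquad\text{where}\quad \rho_{ab}:=\prod_{i=a}^{b-1}\frac{r_i}{s_i}\in[0,1].
\end{equation}
Products of $n$ such factors stay bounded within an angle of order $1/\sqrt n$ of the imaginary axis, whatever the rates. To state this, put
\[
\delta_n:=\frac1{4\sqrt n},\qquad {\mathcal S}_n:=\{\theta\in{\mathbb C}:\Rea\theta\le2\delta_n|\theta|\}.
\]

\begin{lemma}\label{lem:sector}
For $\theta\in{\mathcal S}_n$ and any list of at most $n$ positive numbers $s_i$,
\[
\prod_i\frac1{|1-\theta/s_i|}\le\sqrt2\,\prod_i\Big(1+\frac{|\theta|^2}{2s_i^2}\Big)^{-1/2}.
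\]
\end{lemma}

\begin{proof}
Let $t=|\theta|/s_i$. Since $4\delta_nt\le8\delta_n^2+t^2/2$ and $8\delta_n^2=1/(2n)$,
\[
|1-\theta/s_i|^2\ge1-4\delta_nt+t^2\ge\Big(1-\frac1{2n}\Big)\Big(1+\frac{t^2}2\Big).
\]
Multiply these bounds and use $(1-1/(2n))^n\ge1/2$.
\end{proof}

We now discretize Cauchy's integral by the trapezoidal rule, a standard approach to matrix functions \cite{TW}. Contours that depend on the scale $n$ were used for fast convolution in \cite{LS}. We need \cite[Thm.~5.1]{TW}, which reads as follows. Let $\Phi$ be analytic in the strip $|\Ima t|<\delta$ and tend to $0$ uniformly as $|t|\to\infty$ in it, and let the integral of $|\Phi|$ along every horizontal line in the strip be at most $K$. Then, for $\tau>0$,
\begin{equation}\label{eq:trap}
\Big|\,\tau\sum_{j\in{\mathbb Z}}\Phi(j\tau)-\int_{\mathbb R}\Phi(t)\,\dd t\,\Big|\le\frac{2K}{\ee^{2\pi\delta/\tau}-1}.
\end{equation}

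\begin{lemma}\label{lem:quad}
Let $n\ge2$ and $J\ge1$. There are $O(J^2\sqrt n)$ explicit nodes $\theta_l\in{\mathcal S}_n$ and weights $\omega_l$, depending only on $n$ and $J$, with $\Rea\theta_l>0$, $\ee^{-J}\le|\theta_l|\le\ee^J$ and $|\omega_l|\le\ee^J$, such that the following holds. If $f$ is analytic on $\Rea\zeta>0$, $|f|\le\|f\|$ on $\Rea\zeta\ge1$, and $0<b-a<n$, then
\[
\Big|\en{f}_{ab}-\sum_l\omega_l\,f(1+\theta_l)\,R_{ab}(\theta_l)\Big|=O(\kappa^2\ee^{-J})\,\|f\| ,
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
Let $\varphi:=\pi/2-\delta_n$. As $b>a$, we have $R_{ab}(\theta)=O(|\theta|^{-2})$ at infinity. The contour in Cauchy's integral can therefore be opened up to the rays $\zeta=1+\theta$, $\arg\theta=\pm\varphi$, which gives
\[
\en{f}_{ab}=\sum_{\pm}\frac{\pm1}{2\pi\ii}\int_{\mathbb R}\Phi_\pm(t)\,\dd t,\qquad
\Phi_\pm(t):=\theta f(1+\theta)R_{ab}(\theta)\Big|_{\theta=\ee^{t\pm\ii\varphi}} .
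\]
For $|\Ima t|<\delta_n$ we have $\Rea\theta>0$ and $\theta\in{\mathcal S}_n$. The product in \eqref{eq:res} has between $2$ and $n$ factors, so Lemma~\ref{lem:sector} yields
\[
|\Phi_\pm(t)|\le\frac{\sqrt2\,|\theta|\,\|f\|}{1+|\theta|^2/(2\kappa^2)}\le3\kappa^2\,\ee^{-|\Rea t|}\,\|f\| .
\]
Apply \eqref{eq:trap} with $\tau=\delta_n/J$ and $K=6\kappa^2\|f\|$, and omit the terms with $|j\tau|>J$. Both errors are $O(\kappa^2\ee^{-J})\|f\|$. The remaining nodes are $\theta=\ee^{j\tau\pm\ii\varphi}$, with weights $\pm\tau\theta/(2\pi\ii)$.
\end{proof}

Some terminology will shorten the discussion of precision. A quantity is \emph{moderate} if its modulus is at most $2^{O(L)}$; examples are $k$, $m$ and $\kappa$. An error is \emph{negligible} if it can be made at most $2^{-CL}$, for any constant $C$ fixed in advance, at the expense of the implied constants only. A matrix \emph{has cost $n$} if its entries are moderate and its product with a moderate vector, on either side, can be computed with negligible error in $\Ot(n)$ bit operations.

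All dimensions below are moderate. Costs therefore add when we take sums, or products of a bounded number of matrices. A known moderate diagonal matrix of order $n$ has cost $n$. So does the discrete Fourier transform of order $n=2^j$, because each of the $j$ stages of the FFT at most doubles the errors present. We use fixed-point numbers of $O(L)$ bits throughout. None of the thresholds below is sharp, so comparisons may be made on rounded values.

In each of Lemmas \ref{lem:quad}, \ref{lem:theta} and \ref{lem:vand}, the integer $J$ will be a sufficiently large constant multiple of $L$. The three multiples are chosen in that order, and the word length is chosen last.

The next lemma is a form of the fast numerical multipoint evaluation of Moroz \cite{MOR}. Since we also need the transposed product, we include a proof, which combines Taylor expansions and FFTs as in \cite{AD,MOR}.

\begin{lemma}\label{lem:vand}
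If $|w_l|\le1$ for $1\le l\le Q$, then the matrix $(w_l^{\,j})_{1\le l\le Q,\,0\le j<n}$ has cost $n+Q$.
\end{lemma}

\begin{proof}
Column $0$ is trivial. For each power of two $K<n$ we treat the columns $K\le j<2K$ together. Rows with $|w_l|\le\ee^{-J/K}$ have entries of modulus at most $\ee^{-J}$ there, and are dropped. For the other rows write $w_l=\exp((2\pi\ii\nu_l+\eta_l)/K)$, with $\nu_l\in{\mathbb Z}$ and $|\eta_l|\le J+\pi$. Then
\[
w_l^{\,j}=\sum_{p\ge0}\frac{\eta_l^p}{p!}\;\ee^{2\pi\ii\nu_lj/K}\,\Big(\frac jK\Big)^p .
\]
For $J\ge7$ we have $|\eta_lj/K|\le3J$, so a term with $p\ge20J$ has modulus at most $(3\ee J/p)^p\le2^{-p}$. These terms are dropped. Each of the other $20J$ terms is a Fourier matrix of order $K$, with rows selected according to the $\nu_l$, placed between two moderate diagonal matrices. It thus has cost $K+Q$. Now sum over $p$ and $K$.
\end{proof}

The following lemma is the key step. It deals simultaneously with the powers $w^j$, which will represent service times, and the products in \eqref{eq:res}, which represent interarrival times.

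\begin{lemma}\label{lem:theta}
Let $s_1,\ldots,s_n$ be any numbers in $[1,\kappa]$. For $1\le l\le Q$ let $|w_l|\le1$ and $\theta_l\in{\mathcal S}_n$, with $\theta_l$ and $1/\theta_l$ moderate. Then the $Q\times n$ matrix
\[
\Theta_{lj}:=w_l^{\,j-1}\prod_{i=1}^j\frac1{1-\theta_l/s_i}
\]
has cost $n+Q\sqrt n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sector} the entries have modulus at most $\sqrt2$. The rows fall into $O(L)$ classes of the form $\tau/2<|\theta_l|\le\tau$, so it suffices to treat one class. Put $t_i:=\min(\tau/s_i,1)$. Since $1+|\theta_l|^2/(2s_i^2)\ge1+t_i^2/8\ge\exp(t_i^2/10)$, Lemma~\ref{lem:sector} gives
\[
|\Theta_{lj}|\le\sqrt2\,\exp\Big(-\frac1{20}\sum_{i\le j}t_i^2\Big).
\]
We may hence drop the columns with $\sum_{i\le j}t_i^2>20J$. If columns $1,\ldots,n'$ remain, then by the Cauchy--Schwarz inequality
\[
\sum_{i\le n'}t_i\le\sqrt{20Jn}.
\]
Cut $\{1,\ldots,n'\}$ into runs from left to right: start a run with one index, and extend it as long as its sum of the $t_i$ stays at most $1/4$. Two consecutive runs have a combined sum above $1/4$, so there are $O(\sqrt{Jn})$ runs. It remains to handle a run $\{j_0+1,\ldots,j_0+\ell\}$ at cost $\ell+Q$. On this run,
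\[
\Theta_{l,j_0+j}=D_l\,w_l^{\,j-1}\,\psi_j(\theta_l),\qquad \psi_j(\theta):=\prod_{i=j_0+1}^{j_0+j}\frac1{1-\theta/s_i},
\]
where $D_l=w_l\Theta_{l,j_0}$, or $D_l=1$ for the first run. Suppose that the $D_l$ are known.
\begin{itemize}
\item[$\circ$] If $\ell=1$, then the single column is computed directly.
\item[$\circ$] If $\ell\ge2$, then $t_i=\tau/s_i$ on the run and these numbers sum to at most $1/4$. So $|\psi_j(\theta)|\le\prod_i(1-2t_i)^{-1}\le2$ for $|\theta|\le2\tau$, and by Cauchy's estimate
\[
\psi_j(\theta)=\sum_{p\ge0}\psi_{jp}\,(\theta/\tau)^p\qquad\text{with}\quad|\psi_{jp}|\le2^{1-p}.
\]
At $\theta=\theta_l$ the terms with $p\ge J$ are negligible. The other coefficients follow in $O(J\ell)$ steps from $\psi_0\equiv1$ and $\psi_{jp}=\psi_{j-1,p}+t_{j_0+j}\psi_{j,p-1}$, where $\psi_{j,-1}=0$. A rounding error in this recursion is propagated by a Taylor coefficient of a subproduct, hence by a factor at most $2$. Up to a negligible error, the columns of the run form the matrix
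\[
\sum_{p<J}{\rm diag}\big(D_l(\theta_l/\tau)^p\big)_l\;\big(w_l^{\,j-1}\big)_{l,j}\;{\rm diag}(\psi_{jp})_j ,
\]
which has cost $\ell+Q$ by Lemma~\ref{lem:vand}.
\end{itemize}
Finally, the $D_l$ of the next run are obtained by multiplying by $w_l^{\,\ell}\psi_\ell(\theta_l)$. With repeated squaring, and the truncated series if $\ell\ge2$, this takes $\Ot(1)$ bit operations per row. By Lemma~\ref{lem:sector} any product of consecutive multipliers has modulus at most $\sqrt2$. The accumulated error in $D_l$ is thus at most $\sqrt2$ times the sum of the errors of the individual updates, and is negligible.
\end{proof}

\section{Evaluation in nearly linear time}\label{sec:alg}
We now combine Proposition~\ref{prop:rep} with the above lemmas, for $|z|\le1$. The matrices are cut into dyadic blocks, as is done for Volterra equations in \cite{HLS}. For $c\in\{1,\ldots,m\}$ let $n_c$ be the largest power of two dividing $c$, and put
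\[
I_c^-:=\{c-n_c,\ldots,c-1\},\qquad I_c^+:=\{c,\ldots,\min(c+n_c-1,m)\}.
\]
Each pair $a<b$ lies in $I_c^-\times I_c^+$ for exactly one $c$, namely the element of $(a,b]$ that is divisible by the highest power of two. Also, $\sum_cn_c=\Ot(m)$.

We apply Lemma~\ref{lem:quad} with $n=2n_c$ to the entries of $M$ and $N$ in $I_c^-\times I_c^+$, and with $n=m+1$ to $g_b$ and $\en{v\sigma_{k+b}}_{0b}$ for $b\ge1$. The functions involved are bounded by $4(k+m)$ on $\Rea\zeta\ge1$, so the quadrature errors are negligible.

At each node we choose $w_l$ in the closed unit disc such that
\[
|w_l-\beta(1+\theta_l)|\le3\,\ee^{-2J},\qquad |w_l-z|\ge\ee^{-2J}.
\]
For this, take an approximation in the disc with error at most $\ee^{-2J}$; if it is too close to $z$, replace it by a point of the disc at distance $\ee^{-2J}$ from $z$. Our functions are polynomials in $\beta$ with Lipschitz constants $O((k+m)^2)$ on the disc, and $|\omega_lR_{ab}(\theta_l)|\le\sqrt2\,\ee^J$. Using $w_l$ instead of $\beta(1+\theta_l)$ therefore causes a negligible error. Moreover, $\xi_l:=z(1-w_l)/(z-w_l)$ is moderate. Writing $\approx$ for equality up to a negligible error, we have
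\begin{align}
M_{ab}&\approx\sum_l\omega_l\,w_l^{b-a}R_{ab}(\theta_l),&
N_{ab}&\approx\sum_l\omega_l\xi_l\,(z^{b-a}-w_l^{b-a})R_{ab}(\theta_l),\label{eq:MN}\\
g_b&\approx\sum_l\frac{2\omega_l}{1+\theta_l}\,w_l^{k+b}R_{0b}(\theta_l),&
\en{v\sigma_{k+b}}_{0b}&\approx\sum_l\frac{2\omega_l\xi_l}{1+\theta_l}\,(z^{k+b}-w_l^{k+b})R_{0b}(\theta_l).\label{eq:g}
\end{align}
By \eqref{eq:res}, for $a<c\le b$,
\begin{equation}\label{eq:split}
w^{b-a}R_{ab}(\theta)=\rho_{ac}\cdot\Big(w^{c-a-1}\prod_{i=a}^{c-1}\frac1{1-\theta/s_i}\Big)\cdot w\cdot\Big(w^{b-c}\prod_{i=c}^{b}\frac1{1-\theta/s_i}\Big)\cdot\frac{\rho_{cb}}{s_b}.
\end{equation}
At $(w,\theta)=(w_l,\theta_l)$, and also at $(z,\theta_l)$, the two bracketed factors are entries of matrices of the type in Lemma~\ref{lem:theta}. They belong to the lists $s_{c-1},s_{c-2},\ldots$ and $s_c,s_{c+1},\ldots$, padded to length $n$ if necessary. The remaining factors form diagonal matrices. Since there are $Q=\Ot(\sqrt{n_c})$ nodes, \emph{the blocks $M[I_c^-,I_c^+]$ and $N[I_c^-,I_c^+]$ have cost $n_c$}.

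Likewise, $w_l^bR_{0b}(\theta_l)=\Theta_{l,b+1}\,\rho_{0b}/s_b$ for the list $s_0,\ldots,s_m$, and the same holds with $z$ in place of $w_l$. After computing $w_l^k$ and $z^k$ by repeated squaring, we thus obtain all the numbers in \eqref{eq:g} in $\Ot(m)$ bit operations. For $b=0$ we use $\en{f}_{00}=f(x_0)$, treating the value $\beta(x_0)$ in the same way as the $\beta(1+\theta_l)$. This leads to the following algorithm, in which ${\bf 1}$ is a column of ones.

\medskip
\begin{quotation}{\footnotesize
\noindent{\tt ALGORITHM to approximate $\mu_{km}(z)$.}

\noindent{\tt INPUT: $k$, $m$, $z$, $\eps$, the rates, and access to $\beta$.}

\medskip

\noindent{\tt 01:} $y\leftarrow g$ {\tt and} $\mu\leftarrow\sum_b\en{v\sigma_{k+b}}_{0b}${\tt , via \eqref{eq:g};}

\noindent{\tt 02: FOR} $c=1$ {\tt TO} $m$ {\tt DO}

\noindent{\tt 03:}\qquad $y[I_c^+]\leftarrow y[I_c^+]-y[I_c^-]\,M[I_c^-,I_c^+]${\tt , via \eqref{eq:MN} and \eqref{eq:split};}

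\noindent{\tt 04:}\qquad $\mu\leftarrow\mu-y[I_c^-]\,N[I_c^-,I_c^+]\,{\bf 1}${\tt , via \eqref{eq:MN} and \eqref{eq:split};}

\noindent{\tt 05: END;}

\noindent{\tt 06: RETURN} $\mu+\sum_ay_a$.

}\end{quotation}
\medskip

\begin{theorem}\label{thm:main}
Let $k\ge0$, $m\ge1$, $|z|\le1$ and $\eps\in(0,\frac12)$. For all positive $\gamma,\lambda_1,\ldots,\lambda_m$ and every service-time distribution, the algorithm returns $\mu_{km}(z)$ with absolute error at most $\eps$. It uses $\Ot(m)$ bit operations on numbers of $O(L)$ bits, and $O(L^2\sqrt m)$ evaluations of $\beta$, to $O(L)$ bits, in the complex right half-plane. All implied constants are absolute.
\end{theorem}

\begin{proof}
Line {\tt 01} takes $\Ot(m)$ bit operations and pass $c$ of the loop takes $\Ot(n_c)$, which gives $\Ot(m)$ in total. The nodes depend only on $n$, which is either $m+1$ or a power of two not exceeding $2m$. Hence $O(L^2\sqrt m)$ values of $\beta$ are needed.

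Entry $b$ of $y$ is final after pass $b$, and is not used in a product before pass $b+1$. Without errors the loop would therefore solve $yM=g$ by forward substitution, and line {\tt 06} would return \eqref{eq:mu}.

Let $\hat y$ be the vector actually computed. Let $\eta$ bound the error made in any entry by one execution of line {\tt 01}, {\tt 03} or {\tt 04}, provided that the entries of $y[I_c^-]$ used have modulus at most $2$. We have shown that $\eta$ is negligible; in particular we may assume $(m+1)^2\eta\le1$. Suppose that $|\hat y_a|\le2$ for all $a<b$. Then entries $0,\ldots,b$ of the residual $\hat yM-g$ have modulus at most $(m+1)\eta$. By Lemma~\ref{lem:stab}, $\hat y-y=(\hat yM-g)(I-F)$, whence
\[
|\hat y_b-y_b|\le(m+1)^2\eta .
\]
As $y_b\in[0,1]$, it follows that $|\hat y_b|\le2$, and by induction the displayed bound holds for all $b$.

Furthermore $|N_{ab}|\le m$, because the entries of $U^i-U^{i+1}$ lie in $[-1,1]$. The error in the output is thus $O(m^5\eta)$, which we make at most $\eps/2$. The modification of the rates accounts for the other $\eps/2$.
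\end{proof}

\begin{remark}
The dependence on $m$ is optimal up to logarithmic factors. Take $k=0$, $z=0$, $\gamma=1$ and $B\equiv1/m$. If all rates equal $\lambda$, then $\mu_{0m}(0)\to\ee^{-1}$ as $\lambda\to\infty$. If a single rate $r_i$ with $1\le i\le m/2$ is changed to $1/\lambda$, then the limit becomes $\ee^{-i/m}\ge\ee^{-1/2}>\ee^{-1}+1/5$. A deterministic algorithm that always has error at most $1/10$ must therefore, on the first instance with $\lambda$ large, inspect each of these $\lfloor m/2\rfloor$ rates.\hfill$\Diamond$
\end{remark}

\begin{remark}
As in \cite[Remark~2]{BKM}, the workload $W(T)$ can be included. For $\alpha\ge0$, Theorem~\ref{thm:main} holds for $\E[z^{Z(T)}\ee^{-\alpha W(T)}]$ if $L$ is increased by $\lceil\log_2(1+\alpha/\gamma)\rceil$ and $\Lambda$ is raised to $8m^2(\gamma+\alpha)/\eps$. Indeed, when $Z(T)\ge1$ the workload is a residual service time plus $Z(T)-1$ full ones. So in $v$ and $N$ one replaces the factor $1-\beta(\zeta)$ by
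\[
f_\alpha(\zeta):=\zeta\,\E\int_0^B\ee^{-\zeta t-\alpha(B-t)}\dd t=\zeta\,\frac{\beta(\alpha)-\beta(\zeta)}{\zeta-\alpha},
\]
and one replaces $\sigma_n$ by $z\sum_{i<n}\tilde z^{\,n-1-i}\beta^i$, where $\tilde z:=z\beta(\alpha)$. The $w_l$ are now kept away from $\tilde z$. Writing $\zeta=(\zeta-\alpha)+\alpha$ shows that $|f_\alpha|\le2+\alpha$ on $\Rea\zeta\ge1$. At the nodes the denominator has modulus at least $|\Ima\theta_l|\ge\ee^{-J}/2$. If $x_0$ is too close to $\alpha$, then by Cauchy's estimate $f_\alpha$ may be evaluated at a negligible distance from $x_0$ instead. Finally, the two coupled workloads differ by at most $\Delta$ whenever the numbers of arrivals agree, so that the modification of the rates causes an error of at most $(4m^2\gamma+m\alpha)/\Lambda\le\eps/2$.\hfill$\Diamond$
\end{remark}

We close this section by computing all the probabilities $\pi_j:=\Prob(Z(T)=j)$. The algorithm provides $y$ with negligible error, and hence $\pi_0=\sum_ay_a$. For $j\ge1$, take the coefficient of $z^j$ in \eqref{eq:mu} and apply Lemma~\ref{lem:quad} with $n=m+1$ to all terms with $b\ge1$. This gives
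\begin{equation}\label{eq:pi}
\pi_j\approx v(x_0)\beta(x_0)^{k-j}1_{\{j\le k\}}+\sum_l\omega_l(1-w_l)\Big(\frac{2\,G_{l,j-k}}{1+\theta_l}-\sum_{i=j}^mw_l^{\,i-j}C_{li}\Big),
\end{equation}
where
\[
G_{li}:=\sum_{b=\max(i,1)}^mw_l^{\,b-i}R_{0b}(\theta_l),\qquad C_{li}:=\sum_{a=0}^{m-i}y_aR_{a,a+i}(\theta_l).
\]
Fix one of the $\Ot(\sqrt m)$ nodes. By \eqref{eq:split} with $w=1$, the contribution of the block $I_c^-\times I_c^+$ to $(C_{li})_i$ is a convolution of two vectors of length at most $n_c$. Their entries are obtained from running products, and have modulus at most $\sqrt2$ by Lemma~\ref{lem:sector}. The FFT thus yields $C_{l1},\ldots,C_{lm}$ in $\Ot(m)$ bit operations. Horner's scheme, which does not amplify errors as $|w_l|\le1$, then gives the inner sums in \eqref{eq:pi} and $G_{l1},\ldots,G_{lm}$ within the same bound. Over all nodes this takes $\Ot(m^{3/2})$.

Only the terms $G_{l,j-k}$ with $j\le k$ remain. They equal $w_l^{\,k+1-j}G_{l1}$, so Lemma~\ref{lem:vand} performs the sum over $l$, for all these $j$ together, in $\Ot(k+\sqrt m)$ bit operations. We have proved the following result.

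\begin{proposition}
With the input of Theorem~\ref{thm:main}, the vector $(\Prob(Z(T)=j))_{j=0}^{k+m}$ can be computed with $\ell^1$-error at most $\eps$ in $\Ot(k+m^{3/2})$ bit operations and $O(L^2\sqrt m)$ evaluations of $\beta$.
\end{proposition}

\section{Exact evaluation}\label{sec:exact}
We now count exact arithmetic operations, with the original rates and any $\gamma>0$. Two standard facts are used. Complex polynomials of degree $n$ can be multiplied, and divided with remainder, in $O(n\log n)$ operations \cite[Chs.~8--9]{GG}. Matrices of order $\ell$ can be multiplied in $O(\ell^{2.376})$ operations \cite{CW}. The substitution step in the next lemma is the technique of N\"usken and Ziegler \cite{NZ}, which builds on that of Brent and Kung \cite{BK}.

\begin{lemma}\label{lem:prod}
Let $P(\zeta)$ have degree $n$, and let $u(\zeta)$ have degree below $n$. Consider at most $n$ matrices of order $3$ whose entries are polynomials of degree at most one in each of $\zeta$ and $w$. Their product at $w=u(\zeta)$ can be computed modulo $P$ in $O(n^{1.69})$ operations.
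\end{lemma}

\begin{proof}
Let $\ell=\lceil\sqrt n\,\rceil$, and form at most $\ell$ groups of at most $\ell$ consecutive factors. Multiply out each group in ${\mathbb C}[\zeta,w]$, using a balanced product tree and the FFT, in $O(\ell^2\log\ell)$ operations. This produces at most $9\ell$ entries $E_i=\sum_{p=0}^\ell E_{ip}(\zeta)w^p$, with $\deg E_{ip}\le\ell$.

Compute $u^p\bmod P$ for $p\le\ell$, and write it as $\sum_{j<\ell}\zeta^{j\ell}V_{pj}(\zeta)$ with $\deg V_{pj}<\ell$. Then
\[
E_i(\zeta,u(\zeta))\equiv\sum_{j<\ell}\zeta^{j\ell}\sum_{p=0}^\ell E_{ip}(\zeta)V_{pj}(\zeta)\pmod P .
\]
The inner sums form a single product of matrices of dimensions $O(\ell)$, with entries of degree at most $\ell$. Evaluation and interpolation at $O(\ell)$ roots of unity give this product in $O(\ell^{3.376})=O(n^{1.688})$ operations. It remains to reduce the entries modulo $P$ and to multiply the at most $\ell$ resulting matrices modulo $P$. All steps other than the large matrix product take $O(n^{3/2}\log n)$ operations.
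\end{proof}

To apply the lemma we translate \eqref{eq:h} into polynomials. For $0\le a\le b\le m$ let
\[
\chi_{ab}(\zeta):=\prod_{i=a}^{b-1}\frac{x_i-\zeta}{r_i},\qquad P_{ab}(\zeta):=\prod_{i=a}^b(x_i-\zeta).
\]
Since $e_a(x_aI-X)=r_ae_{a+1}$, we have $e_0\chi_{0a}(X)=e_a$ and $e_0P_{0m}(X)=0$. The map $f\mapsto e_0f(X)$ therefore identifies polynomials modulo $P_{0m}$ with row vectors, also when rates coincide. Let $u:=\sum_iu_{mi}\chi_{0i}$, so that $e_0u(X)=e_0U$. Multiplying by $\chi_{0a}(X)$ gives $e_au(X)=e_aU$ for all $a$. Thus multiplication by $U$ corresponds to multiplication by $u$. Similarly, $X^{-1}$ corresponds to the inverse of $\zeta$ modulo $P_{0m}$, which is $(P_{0m}(0)-P_{0m}(\zeta))/(\zeta P_{0m}(0))$.

Conversion between the basis $(\chi_{0a})_a$ and the monomials takes $O(m\log^2(m+1))$ operations. For this, write $f=f_1+\chi_{0c}f_2$ with $c=\lceil m/2\rceil$ and $\deg f_1<c$, and recurse on both parts. The products needed here and below come from a product tree, within the same bound.

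By \eqref{eq:zero}, the vector $h_{k+a}+y_ae_a$ vanishes in positions below $a$, and equals $y_a$ in position $a$. It therefore corresponds to $\chi_{0a}H_a$, for a polynomial $H_a$ that is determined modulo $P_{am}$ and satisfies $H_a(x_a)=y_a$. By \eqref{eq:h} we have $H_0\equiv\gamma u^k/\zeta$ and, for $a<c\le m$,
\begin{equation}\label{eq:H}
\chi_{ac}H_c\equiv u^{c-a}H_a-\sum_{i=a}^{c-1}y_i\,\chi_{ai}\,u^{c-i}\pmod{P_{am}}.
\end{equation}
The right-hand side is the first component that results from $(H_a,1,0)$ under the linear maps
\begin{equation}\label{eq:step}
(S,Y,\Sigma)\mapsto\Big(w\,(S-y_iY),\ \frac{x_i-\zeta}{r_i}\,Y,\ z\Sigma+S-y_iY\Big),\qquad i=a,\ldots,c-1,
\end{equation}
with $w=u$. Their matrices are of the kind covered by Lemma~\ref{lem:prod}.

Given $H_a$ and $u$ modulo $P_{ab}$, we can now find $y_a,\ldots,y_b$ recursively.
\begin{itemize}
\item[$\circ$] If $a=b$, then the remainder of $H_a$ is the constant $y_a$.
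\item[$\circ$] If $a<b$, let $c=\lceil(a+b)/2\rceil$. Reduce the data modulo $P_{a,c-1}$, and find $y_a,\ldots,y_{c-1}$ by a recursive call. Next compute \eqref{eq:H} modulo $P_{ab}$ by Lemma~\ref{lem:prod}. As $P_{ab}$ is a constant multiple of $\chi_{ac}P_{cb}$, exact division by $\chi_{ac}$ yields $H_c$ modulo $P_{cb}$. After reducing $u$ modulo $P_{cb}$, a second call finds $y_c,\ldots,y_b$.
\end{itemize}
A problem of size $n$ thus reduces to two problems of half the size in $O(n^{1.69})$ operations. Once $H_0$ is known, all the $y_a$ follow in $O(m^{1.69})$ operations.

For $z=0$ we are done, since $\mu_{km}(0)=\sum_ay_a$. For $z\ne0$, apply Lemma~\ref{lem:prod} once more, modulo $P_{0m}$, to the maps \eqref{eq:step} with $i=0,\ldots,m-1$, starting from
\[
\Big(H_0,\ 1,\ \frac\gamma\zeta\sum_{d=0}^{k-1}z^{k-1-d}u^d\Big).
\]
By \eqref{eq:h}, the final third component corresponds to the vector $\Sigma=\sum_{d=0}^{k+m-1}z^{k+m-1-d}h_d$. Hence, by \eqref{eq:zero} and \eqref{eq:muh},
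\[
\mu_{km}(z)=\sum_{a=0}^my_a+\sum_{b=0}^mz^{b+1-m}\,\big(\Sigma(I-U)\big)(b).
\]
The parameter $k$ enters only through $u^k$ and $\sum_{d<k}z^{k-1-d}u^d$. These are entries of the $k$-th power of $\left(\begin{smallmatrix}u&1\\0&z\end{smallmatrix}\right)$, and take $O(\log(k+2))$ multiplications modulo $P_{0m}$. We have thus established our final result.

\begin{theorem}\label{thm:exact}
Let $k\ge0$, $m\ge1$ and $z\in{\mathbb C}$, and let the rates $\gamma,\lambda_1,\ldots,\lambda_m$ be positive, not necessarily distinct. If these rates and $u_{m0},\ldots,u_{mm}$ are known, then $\mu_{km}(z)$ can be computed exactly in
\[
O\big(m^{1.69}+m\log(m+1)\log(k+2)\big)
\]
arithmetic operations on complex numbers.
\end{theorem}

Unlike Theorem~\ref{thm:main}, this result does not bound the precision of the intermediate numbers.

\end{document}
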